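\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\emph{Proof of #1.}}
\newcommand{\eop}{\hfill$\square$\medskip}
\allowdisplaybreaks

\begin{document}

\title{\bf Exact null controllability of quasilinear parabolic equations under multiplicative mobile controls: the critical exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
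\maketitle

\begin{abstract}
We ask when a multiplicative control with a small mobile support can drive the solution of $y_t-\dv(a(y)\nabla y)=uy\chi_{\omega(t)}$ exactly to zero at a prescribed time $T$. Here $a$ is positive and $C^2$, the domain in $\R^n$ is smooth and bounded, the boundary condition is of Dirichlet type, and $u$ may become unbounded only as $t\to T$. For $n\le 3$ we prove that a nonzero bounded state can be driven to zero by a control in $L^p$, $p\ge1$, if and only if it changes sign and $p<(n+2)/2$. For $n\ge4$ the same is true among controls that stay away from the boundary near time $T$. The data may be large, and the controlled solution is classical at the final time. For the heat equation with $n\ge2$, it suffices to use a nonnegative control of arbitrarily small norm on a fixed connected open set in which the initial state changes sign. For $n=1$ and data with finitely many sign changes, a fixed proper subinterval never suffices. As a by-product, backward uniqueness fails for smooth solutions of the heat equation with a potential that lies in $L^p$ for all $p<(n+2)/2$.
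\end{abstract}

\noindent{\bf Keywords: Quasilinear parabolic equation, Null controllability, Multiplicative control, Mobile support, Backward uniqueness}

\section{Introduction and main results}\label{s1}

An additive control acting on any open set drives the heat equation to zero in any time \cite{LR}, and the same holds locally for quasilinear parabolic equations \cite{Bec,LZ}. For multiplicative controls, the known results are of two other kinds. The first is approximate controllability, between nonnegative states \cite{Kh} or between states with the same sign pattern \cite{CFK}. The second is exact controllability to nonzero trajectories \cite{ACU,DPU}. The zero state is exceptional because it is an equilibrium for every control. To reach it, one has to violate backward uniqueness.

Mobile supports were used by Fern\'andez and Khapalov \cite{FK}. They obtained nonnegative approximate controllability of the one-dimensional heat equation, a property which fails for static supports. Li and Gao \cite{LG} treated degenerate equations. Recently, Liu \cite{Liu} considered the quasilinear equation in one dimension and raised the problem of steering it exactly to rest by a bounded multiplicative mobile control. The theorem stated in \cite{Liu} concerns approximate controllability from small nonnegative data. Here we solve the exact problem. Bounded controls never succeed, and nonnegative data cannot be brought to rest by any integrable control. On the other hand, all sign-changing data can be brought to rest, and we find the precise integrability threshold for the control.

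Let $\Omega\subset\R^n$ be a bounded connected open set with $C^\infty$ boundary, with $\Omega=(0,1)$ if $n=1$. Put $Q_T=\Omega\times(0,T)$. We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-\dv(a(y)\nabla y)=u(x,t)\,y\,\chi_{\omega(t)}(x)&\text{in }Q_T,\\[1mm]
y=0&\text{on }\partial\Omega\times(0,T),\\[1mm]
y(\cdot,0)=y_0&\text{in }\Omega,
\end{array}\right.
\end{equation}
where all functions are real-valued, $y_0\in L^\infty(\Omega)$, and
\begin{equation*}
a\in C^2(\R),\qquad a>0.
\end{equation*}
The support is \emph{static} if $\omega(t)\equiv\omega$. A \emph{mobile support of size} $l>0$ is
\begin{equation*}
\omega(t)=\Omega\cap B(r(t),l/2),
\end{equation*}
where $r:[0,T)\to\overline\Omega$ is piecewise constant, with finitely many jumps on each $[0,T']$, $T'<T$. We always set $u(\cdot,t)=0$ outside $\omega(t)$.

A control $u$ is \emph{admissible} if $u\in L^\infty(Q_{T'})$ for every $T'<T$. The solution $y$ is then uniquely determined on $[0,T)$. We say that $u$ \emph{brings $y_0$ to rest} if
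\begin{equation*}
\lim_{t\to T}\|y(t)\|_{L^\infty(\Omega)}=0.
\end{equation*}
A function \emph{changes sign} in an open set if it is positive on a subset of positive measure and negative on another. We write $C_0^1=\{v\in C^1(\overline\Omega):v|_{\partial\Omega}=0\}$ and
\begin{equation*}
p_*=\frac{n+2}{2}.
\end{equation*}

We begin with the obstructions. In the next theorem the sets $\omega(t)\subset\Omega$ are arbitrary.

\begin{theorem}\label{tneg}
Let $y_0\not\equiv0$ and let $u$ be admissible. In each of the following cases, $u$ does not bring $y_0$ to rest.
\begin{enumerate}
\item[(i)] $y_0$ does not change sign and $u\in L^1(Q_T)$.
\item[(ii)] $u\in L^{p_*}(Q_T)$, and either $n\le3$, or $u(\cdot,t)$ vanishes outside a fixed compact subset of $\Omega$ for $t$ near $T$.
\item[(iii)] $n=1$, $y_0$ has finitely many sign changes, and $u=0$ on $J\times(T_0,T)$ for some nonempty open interval $J\subset\Omega$ and some $T_0<T$.
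\end{enumerate}
\end{theorem}

Our main result is the following global null controllability theorem.

\begin{theorem}\label{tmain}
Let $n\ge1$, $T>0$ and $l>0$, and let $y_0\in L^\infty(\Omega)$ change sign. Then there exist a mobile support of size $l$ and an admissible control
\begin{equation*}
u\in\bigcap_{1\le p<p_*}L^p(Q_T)
\end{equation*}
which brings $y_0$ to rest. Moreover, there is $T_1<T$ with the following properties.
\begin{enumerate}
\item[(a)] $u\ge0$ for $t>T_1$, and $y\in C^{2,1}(\overline\Omega\times[T_1,T])$. If $a\in C^\infty$, then $y\in C^\infty(\overline\Omega\times[T_1,T])$.
\item[(b)] If $n\ge2$, then for $t>T_1$ the position $r(t)$ is constant and $u(\cdot,t)$ vanishes outside a fixed compact subset of $\Omega$.
\end{enumerate}
\end{theorem}

The two theorems together give a characterization.

\begin{corollary}\label{cor}
Let $n\le3$, $T,l>0$ and $1\le p\le\infty$. A nonzero state $y_0\in L^\infty(\Omega)$ can be brought to rest by an admissible control $u\in L^p(Q_T)$ with mobile support of size $l$ if and only if
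\begin{equation*}
y_0\text{ changes sign}\quad\text{and}\quad p<\frac{n+2}{2}.
\end{equation*}
For $n\ge4$, the same holds in the class of controls that vanish outside a compact subset of $\Omega$ for $t$ near $T$.
\end{corollary}

For the system of \cite{Liu}, the critical exponent is therefore $3/2$. By Theorem \ref{tneg}(iii), for data with finitely many sign changes the support must return to every subinterval at times arbitrarily close to $T$. The finitely many jumps allowed in \cite{FK,Liu} are thus not enough. In higher dimensions, we use mobility only to make the state small, as the next theorem shows.

\begin{theorem}\label{tstat}
Let $\omega\subset\Omega$ be open and connected, with $\omega=\Omega$ if $n=1$. Let $T>0$, $1\le p<p_*$ and $\eta>0$. Assume one of the following:
\begin{enumerate}
\item[(i)] $a$ is constant and $y_0\in L^\infty(\Omega)$ changes sign in $\omega$;
\item[(ii)] $y_0=\eps v$, where $v\in C^1_0$ changes sign in $\omega$ and $0<\eps\le\eps_0(v,a,\Omega,\omega,T,p,\eta)$.
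\end{enumerate}
Then $y_0$ is brought to rest by an admissible control $u\ge0$ with static support $\omega$, such that $\|u\|_{L^p(Q_T)}\le\eta$ and $u\in L^s(Q_T)$ for all $s<p_*$. The solution is $C^{2,1}$ on $\overline\Omega\times(0,T]$, and it is $C^\infty$ there if $a\in C^\infty$.
\end{theorem}

Since $u\ge0$, the reaction term in Theorem \ref{tstat} always has the sign of $y$. The extinction comes entirely from cancellation between the positive and negative parts of the state.

These results also bear on backward uniqueness for $y_t-\Delta y=Vy$. For bounded $V$ this property is classical \cite{LM}. In $\R^n$ it was proved by Kukavica \cite{Ku} for $V\in L^\infty_tL^s_x$, $s>n/2$; see \cite{KX} for recent quantitative versions. The scale-invariant class $L^{p_*}$ appears in Sogge's theorem on unique continuation in space \cite{So90}, and scale-invariant mixed norms appear in \cite{EV,KT09}. The linear case of Theorem \ref{tneg}(ii) is in line with these works. What it adds is the boundary and the state-dependent principal part. In the opposite direction, Kenig and Nadirashvili \cite{KN} and Koch and Tataru \cite{KT02} disproved \emph{elliptic} unique continuation for potentials of low integrability. Theorem \ref{tstat} gives, in every dimension, nontrivial smooth solutions that vanish identically at time $T$, with $0\le V\in L^p$ for all $p<p_*$. We know of no earlier counterexample in this full range, nor of an exact null controllability theorem for \eqref{sys}. We do not know whether the support restriction for $n\ge4$ in Theorem \ref{tneg}(ii) can be removed.

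The construction rests on two observations. First, a point impulse of any size can be produced by a multiplicative control of small $L^p$ norm, $p<p_*$, provided that it has the sign of the state at that point. This use of concentration is in the spirit of \cite{KN,KT02}. Second, chains of such impulses transport either sign across the domain. For $n\ge2$ a chain has negligible mass, so arbitrary additive controls can be imitated. For $n=1$ it does not, and we instead sweep a point of sign change back and forth. (Moving such points by multiplicative controls is the theme of \cite{CFK}.) The steps are then iterated on shrinking time intervals, as in \cite{LR}.

Section \ref{s2} proves Theorem \ref{tneg}. Section \ref{s3} constructs the impulses for the heat equation. Section \ref{s4} converts them into multiplicative controls for \eqref{sys} and proves Theorem \ref{tstat}. The main result, Theorem \ref{tmain}, is proved in Section \ref{s5}.

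After rescaling time, we assume throughout that $a(0)=1$. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $S(t)$ for the Dirichlet heat semigroup, and $\lambda_j$ for the Dirichlet eigenvalues of $-\Delta$.

\section{Noncontrollability of system \eqref{sys}}\label{s2}

We first collect standard facts. All equations carry the homogeneous Dirichlet condition.

\begin{lemma}\label{lstd}
Let $y_0$, $u$ and $f$ be bounded.
\begin{enumerate}
\item[(a)] The problem $y_t-\dv(a(y)\nabla y)=uy+f$, $y(0)=y_0$, has a unique bounded solution in $C([0,T];L^2)\cap L^2(0,T;H^1_0)$. It satisfies
\begin{equation*}
\|y(t)\|_\infty\le e^{t\sup u^+}\big(\|y_0\|_\infty+t\sup|f|\big),
\end{equation*}
and $y\ge0$ if $y_0,f\ge0$. For $\delta>0$ and $\sigma\in(0,1)$, it is $C^{1+\sigma,(1+\sigma)/2}$ on $\overline\Omega\times[\delta,T]$. If the right-hand side is $C^\infty$, then $y$ is $C^{2,1}$ there, and $C^\infty$ if $a\in C^\infty$.
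\item[(b)] Let $T\le1$ and $w_t-\dv(b\nabla w)=f+\dv F$, with $w(0)\in C_0^1$ and $0<b_0\le b\le b_1$. Then
\begin{equation*}
\|w\|_{C^{\sigma,\sigma/2}(\overline{Q_T})}\le C\big(\|w(0)\|_{C^1}+\sup|f|+\sup|F|\big),
\end{equation*}
where $\sigma>0$ and $C$ depend only on $\Omega,b_0,b_1$.
\item[(c)] If $u=f=0$ and $|y|\le\eps\le1$ on $Q_\tau$, $\tau\le1$, then $\|y(\tau)\|_{C^1}\le C\eps/\tau$.
\item[(d)] If $f=0$, $t>0$, and $y(t)$ vanishes on a nonempty open set, then $y(t)\equiv0$.
\end{enumerate}
\end{lemma}

Parts (a)--(c) follow from the maximum principle, the $L^1$ contraction property, and the De Giorgi--Nash and Schauder estimates \cite{LSU,Lie}. Part (d) is the space-like unique continuation theorem for principal coefficients that are Lipschitz in $x$ and $\frac13$-H\"older in $t$; see \cite[Theorem 2 and the discussion following it]{KT09}. It applies to $a(y)$ by (a).

In this section we put $q=2(n+2)/n$, so that $1/q'=1/q+1/p_*$. For a time interval $I$, let $\|w\|_{V(I)}=\sup_I\|w(t)\|_2+\|\nabla w\|_{L^2(\Omega\times I)}$. For functions vanishing on $\partial\Omega$ we have \cite[Ch.~II, \S3]{LSU}
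\begin{equation}\label{emb}
\|w\|_{L^q(\Omega\times I)}\le C\|w\|_{V(I)},
\end{equation}
with $C$ independent of $I$.

We also need spectral cluster estimates. Let $E=\Omega$ if $n\le3$, and let $E$ be any compact subset of $\Omega$ if $n\ge4$. Put
\begin{equation*}
(p_0,q_0)=(1,\infty),\quad\Big(\frac43,8\Big),\quad\Big(\frac53,5\Big),\quad\Big(\frac{n+1}2,\frac{2(n+1)}{n-1}\Big)
\end{equation*}
for $n=1$, $n=2$, $n=3$ and $n\ge4$, respectively. Then $1/p_0=1-2/q_0$ and $n/2<p_0\le\min(n,p_*)$. If $\Pi_\mu$ is the projection on the eigenfunctions with $\sqrt{\lambda_j}\in[\mu,\mu+1)$, then
\begin{equation}\label{cluster}
\|\Pi_\mu f\|^2_{L^{q_0}(E)}\le C(1+\mu)^{n/p_0-1}\|f\|_2^2,\qquad\mu\ge0.
\end{equation}
This is obvious for $n=1$. For $n=2,3$ it is a theorem of Smith and Sogge \cite{SS}. For $n\ge4$ it is the interior form of Sogge's estimate \cite{So88}, and it can be seen as follows. Take an even Schwartz function $\varphi\ge0$ with $\varphi\ge1$ on $[-1,1]$ and $\hat\varphi$ supported in $|t|<\dist(E,\partial\Omega)$. By finite speed of propagation for the wave equation, $\varphi(\sqrt{-\Delta}-\mu)+\varphi(\sqrt{-\Delta}+\mu)$ acts on functions supported in $E$ as the corresponding Euclidean multiplier does. The Stein--Tomas restriction theorem then gives the dual of \eqref{cluster}.

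The next lemma is a Carleman estimate with weight $e^{\lambda t}$ on a short time interval. Deriving such estimates from cluster bounds goes back to Jerison \cite{Je}.

\begin{lemma}\label{lcar}
Let $\lambda,R\ge1$, and let $I$ be a compact interval with $|I|\le4R\lambda^{-1/2}$. Let $P$ be the projection on the eigenfunctions with $\lambda_j\le2\lambda$, and $P^\perp=1-P$. Suppose that $w\in C(I;L^2)\cap L^2(I;H_0^1)$ vanishes at both endpoints of $I$, and
\begin{equation*}
w_t-\Delta w-\lambda w=\chi_Ef_1+f_2+\dv F,\qquad f_1,f_2,F\in L^2(\Omega\times I).
\end{equation*}
Set $X(w)=\sup_I\|w(t)\|_2+\|w\|_{L^q(E\times I)}+\|\nabla P^\perp w\|_{L^2(\Omega\times I)}$. Then
\begin{equation}\label{car}
X(w)\le CR\Big(\|f_1\|_{L^{q'}(E\times I)}+\|f_2\|_{L^1(I;L^2)}+\|F\|_{L^2(\Omega\times I)}+\|P\dv F\|_{L^1(I;L^2)}\Big),
\end{equation}
where $C$ depends only on $\Omega$ and $E$.
\end{lemma}

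\pf{Lemma \ref{lcar}}
Multiply the equation by $P^\perp w$. Since $\lambda\|P^\perp w\|_2^2\le\frac12\|\nabla P^\perp w\|_2^2$, the energy identity and \eqref{emb} bound $\|P^\perp w\|_{V(I)}$, and hence $X(P^\perp w)$, by the right-hand side of \eqref{car}.

For $Pw$, integrate each mode from the left endpoint if $\lambda_j>\lambda$, and from the right endpoint otherwise. With $f_3=f_2+P\dv F$, this gives
\begin{equation}\label{green}
Pw(t)=\int_I\mathcal G(t-s)P(\chi_Ef_1+f_3)(s)\,ds,
\end{equation}
where $\mathcal G(t)$ is diagonal in the eigenbasis, with entries bounded by $e^{-|\lambda_j-\lambda||t|}$.

Let $\mu=\sqrt\lambda$ and write $P=\sum_kP_k$. Here $P_0$ corresponds to $|\lambda_j-\lambda|\le\mu$, and $P_k$, $k\ge1$, to $2^{k-1}\mu<|\lambda_j-\lambda|\le2^k\mu$. Only indices with $2^k\le2\mu$ occur. The range of $P_k$ is covered by $C2^k$ clusters of frequency at most $2\mu$. By \eqref{cluster} and orthogonality, $\|\chi_EP_k\|^2_{L^2\to L^{q_0}}\le C2^k\mu^{n/p_0-1}$. Interpolating with the $L^2$ bound, we find that $b_k=\|\chi_EP_k\|_{L^2\to L^q}$ satisfies
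\begin{equation*}
b_k^2\le C(2^k/\mu)^{p_0/p_*}\mu^{n/p_*}.
\end{equation*}
Put $\gamma_k=b_k(2^k\mu)^{-1/q}$. Since $4/q=n/p_*$, we get $\gamma_k^2\le C(2^k/\mu)^{(p_0-n/2)/p_*}$. As $p_0>n/2$,
\begin{equation}\label{gam}
\sum_k(\gamma_k+\gamma_k^2)\le C.
\end{equation}

The function $t\mapsto\|\mathcal G(t)P_k\|_{L^2\to L^2}$, $|t|\le|I|$, has $L^s$ norm at most $CR(2^k\mu)^{-1/s}$ for $s=q$ and $s=q/2$. By Young's inequality, the $k$-th piece of \eqref{green} maps $L^{q'}(E\times I)$ to $L^q(E\times I)$ with norm at most $CR\gamma_k^2$. It maps $L^{q'}(E\times I)$ to $L^\infty(I;L^2)$, and $L^1(I;L^2)$ to $L^q(E\times I)$, with norm at most $CR\gamma_k$. These bounds are summable by \eqref{gam}. The remaining bound, from $L^1(I;L^2)$ to $L^\infty(I;L^2)$, follows from $\|\mathcal G(t)\|\le1$.
\eop

We can now prove the three obstructions. In each case we suppose that $u$ brings $y_0\not\equiv0$ to rest. In particular, $y$ is bounded on $Q_T$.

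\pf{Theorem \ref{tneg}(i)}
We use Moser's logarithmic test function. Replacing $y$ by $-y$ and $a(s)$ by $a(-s)$ if necessary, we may assume $y\ge0$. Choose $t_0>0$ and $0\not\equiv\zeta\in C_c^\infty(\Omega)$ such that $y(t_0)\ge c>0$ on the support of $\zeta$. Testing the equation with $\zeta^2/(y+\delta)$, $\delta>0$, and completing the square, we obtain
\begin{equation*}
\int_\Omega\zeta^2\log(y(t)+\delta)\,dx\ge\|\zeta\|_2^2\log c-T\sup a(y)\,\|\nabla\zeta\|_2^2-\|\zeta\|_\infty^2\|u\|_{L^1(Q_T)}
\end{equation*}
for $t_0<t<T$. Letting $t\to T$ and then $\delta\to0$ gives a contradiction.
\eop

\pf{Theorem \ref{tneg}(ii)}
Let $M(t)=\|y(t)\|_2$. If $M$ vanishes before $T$, we replace $T$ by its first zero, and $u$ becomes bounded. So we may assume that $M>0$ on $[0,T)$, and that either $u$ is bounded, or $u\in L^{p_*}(Q_T)$ vanishes outside $E$ for $t$ near $T$. In both cases
\begin{equation*}
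\eta(t):=\|u\|_{L^{p_*}(\Omega\times(t,T))}+\|y\|_{L^\infty(\Omega\times(t,T))}\to0\qquad\text{as }t\to T.
\end{equation*}

\emph{Step 1. $M$ vanishes to infinite order at $T$.} Write the equation as
\begin{equation*}
y_t-\Delta y=uy+\dv\big((a(y)-1)\nabla y\big).
\end{equation*}
The energy estimate for the heat equation and \eqref{emb} give
\begin{equation*}
\|y-S(\cdot-t)y(t)\|_{V(t,t')}\le C\eta(t)\|y\|_{V(t,t')},\qquad t<t'<T.
\end{equation*}
For $t$ near $T$ it follows that $\|y\|_{V(t,t')}\le CM(t)$, and then that
\begin{equation}\label{close}
\|y(t')-S(t'-t)y(t)\|_2\le C\eta(t)M(t),\qquad t\le t'\le T,
\end{equation}
where $y(T)=0$. Take $t=T-2s$. By \eqref{close} with $t'=T$,
\begin{equation*}
\|S(s)y(t)\|_2^2=(S(2s)y(t),y(t))\le C\eta(t)M(t)^2.
\end{equation*}
By \eqref{close} with $t'=T-s$, we get $M(T-s)\le C\eta(T-2s)^{1/2}M(T-2s)$. Hence $M(T-s)=O(s^K)$ for every $K$.

\emph{Step 2. Choice of the weight.} As in Wolff's method \cite{Wo}, we adapt the weight to the solution. Fix $t_0\ge T-1/e$ in $(0,T)$ with $M\le1$ on $[t_0,T)$. For $K>0$, let $t_K$ maximize $(T-t)^{-K}M(t)$ on $[t_0,T)$. Put $s_K=T-t_K$, $\sigma_K=\log(1/s_K)\ge1$ and $\ell_K=\log(1/M(t_K))\ge0$. Then
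\begin{equation*}
\Theta(K):=\max_{t_0\le t<T}\Big(\log\frac1{T-t}+\frac{\log M(t)}K\Big)=\sigma_K-\frac{\ell_K}K.
\end{equation*}
Since $M>0$ on $[t_0,T)$, we have $\Theta(K)\to\infty$ as $K\to\infty$. In particular $t_K\to T$. If $\ell_K\le K^{3/4}\sigma_K$ held for all large $K$, then
\begin{equation*}
\Theta(K/2)\ge\sigma_K-2\ell_K/K\ge(1-2K^{-1/4})\Theta(K),
\end{equation*}
and the sequence $\Theta(2^j)$ would be bounded. We may therefore let $K\to\infty$ along a sequence on which $\ell_K>K^{3/4}\sigma_K$.

Fix $R\ge1$ and set
\begin{equation*}
\lambda=\frac K{s_K},\qquad h=\frac{s_K}{\sqrt K}\le\lambda^{-1/2},\qquad I=[t_K-2Rh,\,t_K+2Rh].
\end{equation*}
For large $K$ we have $I\subset(t_0,T)$, and $\inf I\to T$. For $t\in I$ put $\xi=(t_K-t)/s_K$. By maximality, $M(t)\le M(t_K)(1+\xi)^K$. Since $\log(1+\xi)\le\xi-\xi^2/4$ for $|\xi|<1$,
\begin{equation}\label{gauss}
e^{\lambda(t-t_K)}M(t)\le M(t_K)\,e^{-(t-t_K)^2/(4h^2)},\qquad t\in I.
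\end{equation}
In particular, $\sup_IM\le\exp(-K^{3/4}\sigma_K+2R\sqrt K)$. As $\lambda=Ke^{\sigma_K}$, it follows that
\begin{equation}\label{tiny}
\lambda^N\sup_IM\to0\qquad\text{for every fixed }N.
\end{equation}

\emph{Step 3. Conclusion.} Let $\zeta\in C_c^\infty(I)$ equal $1$ for $|t-t_K|\le Rh$, with $\int|\zeta'|=2$. The function $w=\zeta e^{\lambda(t-t_K)}y$ satisfies
\begin{equation*}
w_t-\Delta w-\lambda w=uw+\zeta'e^{\lambda(t-t_K)}y+\dv F,\qquad F=(a(y)-1)\nabla w.
\end{equation*}
We apply Lemma \ref{lcar}. If $u$ vanishes outside $E$, then $\|uw\|_{L^{q'}(E\times I)}\le\eta(\inf I)X(w)$. If $u$ is bounded, then $\|uw\|_{L^1(I;L^2)}\le C|I|X(w)$. By \eqref{gauss}, the term containing $\zeta'$ has $L^1(I;L^2)$ norm at most $2e^{-R^2/4}M(t_K)$.

Elliptic regularity and duality give $\|Pf\|_{C^1}\le C\lambda^N\|f\|_2$ and $\|Pf\|_2\le C\lambda^N\|f\|_1$, for some $N=N(n)$. Splitting $w=P^\perp w+Pw$, we obtain
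\begin{equation*}
\|F(t)\|_2\le C\eta(\inf I)\|\nabla P^\perp w(t)\|_2+C\lambda^NM(t)\|w(t)\|_2.
\end{equation*}
Moreover, $\dv F=\zeta e^{\lambda(t-t_K)}\Delta g$, where $g=\int_0^y(a(s)-1)\,ds$ belongs to $H^1_0(\Omega)$ and $|g|\le Cy^2$. Hence
\begin{equation*}
\|P\dv F(t)\|_2\le C\lambda^{N+1}M(t)\|w(t)\|_2.
\end{equation*}
In view of \eqref{tiny}, estimate \eqref{car} becomes
\begin{equation*}
X(w)\le o(1)X(w)+CRe^{-R^2/4}M(t_K)\qquad\text{as }K\to\infty,
\end{equation*}
with $C$ independent of $R$. But $X(w)\ge M(t_K)>0$. This is a contradiction if $R$ was chosen large.
\eop

\pf{Theorem \ref{tneg}(iii)}
Let $y_0$ have at most $N$ sign changes. Then so does $y(t)$ for every $t<T$. For linear equations with smooth coefficients and data, this is Sturm's principle \cite{Ma}. The present case follows by approximating $a(y)$, $u$ and $y_0$, because the property is preserved under $L^2$ limits.

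We may assume $T_0>0$. Extend $y$ by zero for $t\ge T$. By Caccioppoli's inequality, it is then a uniformly continuous local weak solution of $y_t=(a(y)y_x)_x$ in $J\times(T_0,\infty)$. We claim that it vanishes there.

Suppose not. Write $J=(\alpha,\beta)$ and $\psi(x)=\sin\frac{\pi(x-\alpha)}{\beta-\alpha}$, and put
\begin{equation*}
\phi_K(x,t)=K\log\psi(x)+K^2\log(t-T_0).
\end{equation*}
The function $|y|e^{\phi_K}$ attains a positive maximum at some $(x_K,t_K)\in J\times(T_0,T)$. Define $h>0$ by $h^{-2}=((\partial_x\phi_K)^2+\partial_t\phi_K)(x_K,t_K)$. Since $\partial_t\phi_K\ge K^2/T$ at this point, we have
\begin{equation*}
h\le C\psi(x_K)/K,\qquad h^2\le(t_K-T_0)/K^2.
\end{equation*}
Introduce variables $(\xi,s)$ by $x=x_K+h\xi$, $t=t_K+h^2s$. As $K\to\infty$, the rescaled domains exhaust $\R^2$, and the second derivatives of $\phi_K$ in $(\xi,s)$ tend to zero locally uniformly. Along a subsequence, $\phi_K-\phi_K(x_K,t_K)\to\kappa\xi+\lambda s$, where $\lambda\ge0$ and $\kappa^2+\lambda=1$. Also, $a(y)$ tends locally uniformly to a constant $b>0$.

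By maximality and the interior H\"older estimate, a subsequence of $y/y(x_K,t_K)$ converges locally uniformly to a function $Y$ with
\begin{equation*}
Y_s=bY_{\xi\xi}\ \text{ in }\R^2,\qquad Y(0,0)=1,\qquad|Y|\le e^{-\kappa\xi-\lambda s}.
\end{equation*}
The bounded function $Z=e^{\kappa\xi+\lambda s}Y$ solves $Z_s-\lambda Z=b(\partial_\xi-\kappa)^2Z$. The symbol of this equation has exactly two real zeros, namely $\pm(k_0,-2b\kappa k_0)$, where $k_0=(\kappa^2+\lambda/b)^{1/2}>0$. The Fourier transform of $Z$ is supported at these points. Since $Z$ is bounded and real, $Z(\xi,0)=c_1\cos(k_0\xi+c_2)$ with $c_1\ne0$. Thus $y(t_K)$ has more than $N$ sign changes for large $K$. This contradiction proves the claim.

By Lemma \ref{lstd}(d), $y(T')\equiv0$ for $T_0<T'<T$. As $u$ is bounded on $Q_{T'}$, this contradicts part (ii).
\eop

\begin{remark}
If $a$ is constant, the assumption on the sign changes in (iii) can be dropped. Indeed, $y(t)$ then has finitely many zeros for $0<t<T$, by Angenent's theorem \cite{An}.
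\end{remark}

\section{Approximate controllability of the heat equation by additive impulses}\label{s3}

Let $G(x,\xi,t)$ be the Dirichlet heat kernel and $\Gamma(x,t)=(4\pi t)^{-n/2}e^{-|x|^2/4t}$. Both are taken to be zero for $t\le0$. For $0<t\le1$ we have
\begin{gather}
0\le G(x,\xi,t)\le\Gamma(x-\xi,t)\le Ct|x-\xi|^{-n-2},\qquad G+|\nabla_{x,\xi,t}G|\le Ct^{-C},\label{G1}\\
\Gamma(x-\xi,t)-G(x,\xi,t)\le Ct\dist(\xi,\partial\Omega)^{-n-2},\label{G2}\\
\|S(t)v\|_{C^1}\le C\|v\|_{C^1},\qquad\|S(t)v-v\|_\infty\le C\sqrt t\,\|v\|_{C^1}\qquad(v\in C_0^1).\label{G3}
\end{gather}
The first two lines follow from the maximum principle and the eigenfunction expansion. For the third, see \cite[Ch.~3]{Lu}.

\begin{definition}
A \emph{program} is a finite, possibly empty, family of impulses $(x_j,t_j,m_j)$, $1\le j\le J$, with $x_j\in\Omega$, $0=t_0<t_1<\dots<t_J$ and $m_j\in\R\setminus\{0\}$. Its \emph{trajectory} from $v\in C_0^1$ is
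\begin{equation*}
z(x,t)=S(t)v(x)+\sum_{j}m_jG(x,x_j,t-t_j).
\end{equation*}
The program is \emph{$L$-coherent} for $v$ if $J\le L$ and, for every $j$,
\begin{equation*}
|m_j|\le L,\qquad t_j-t_{j-1}\ge\frac1L,\qquad\dist(x_j,\partial\Omega)\ge\frac1L,\qquad\sgn(m_j)\,z(x_j,t_j)\ge\frac1L.
\end{equation*}
\end{definition}

Note that $z(x_j,t_j)$ is the value of the state just before the $j$-th impulse. So each impulse has the sign of the state to which it is added. If an $L_1$-coherent program is followed by a program that is $L_2$-coherent for the state reached at a later time, the combined program is $(L_1+L_2)$-coherent.

In this section and the next, we fix a connected open set $\omega\subset\Omega$, with $\omega=\Omega$ if $n=1$, and two distinct points $x_\pm\in\omega$. Constants may depend on them. For $\Lambda\ge1$ put
\begin{equation*}
\mathcal K(\Lambda)=\big\{v\in C_0^1:\ \|v\|_\infty\le1,\ \|v\|_{C^1}\le\Lambda,\ \pm v(x_\pm)\ge1/\Lambda\big\}.
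\end{equation*}
These sets increase with $\Lambda$. We also put $\Psi(x,t)=G(x,x_+,t)-G(x,x_-,t)$. The aim of this section is the following result.

\begin{proposition}\label{plin}
There exist $N_0$ and $\tau_0>0$ with the following property. Let $0<\tau\le\tau_0$, $\Lambda=\exp(\tau^{-2})$ and $v\in\mathcal K(\Lambda)$. Then there is a $\Lambda^{N_0}$-coherent program for $v$, with all $t_j\le\tau/4$, whose trajectory satisfies
\begin{equation}\label{target}
\|z(t)-\Lambda^{-3/2}\Psi(t)\|_\infty\le\Lambda^{-2},\qquad\tau/2\le t\le\tau.
\end{equation}
If $n\ge2$, the points $x_j$ lie in a compact subset of $\omega$ independent of $\tau$ and $v$.
\end{proposition}

The proof uses one lemma for $n\ge2$ and another for $n=1$. Each has a negative version, obtained by changing all signs.

\begin{lemma}\label{lchain}
Let $n\ge2$. Let $E\subset\Omega$ be the union of a closed ball and a polygonal line joining it to a point $x_0$. There is $N$ such that the following holds for all large $R$. Let $v\in C_0^1$ satisfy $\|v\|_{C^1}\le R$ and $v(x_0)\ge1/R$, and let $\nu$ be a nonnegative measure on $E$ of mass at most $R$. Then there is an $R^N$-coherent program for $v$, with $x_j\in E$, $t_j\le1/(2R)$ and $m_j>0$, such that
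\begin{equation}\label{weak}
\Big|\sum_jm_j\varphi(x_j)-\int\varphi\,d\nu\Big|\le\frac1R\|\varphi\|_{C^1}\qquad\forall\varphi\in C^1(\overline\Omega).
\end{equation}
\end{lemma}

\pf{Lemma \ref{lchain}}
Divide $E$ into at most $CR^{3n}$ Borel cells of diameter at most $R^{-3}$, and mark one point in each. Let $h=R^{-3n-3}$. Any two points of $E$ are joined in $E$ by a path of bounded length. Hence there is a sequence $x_1=x_0,x_2,\dots,x_J$ in $E$ which contains all the marked points and satisfies
\begin{equation*}
|x_{j+1}-x_j|\le h,\qquad J\le CR^{3n}/h.
\end{equation*}
Assign the $\nu$-mass of each cell to one index $j$ for which $x_j$ is its marked point, and call it $\nu_j$. Put $\nu_j=0$ for the other indices. By \eqref{G2}, $G(x_{j+1},x_j,h^2)\ge c_0h^{-n}$ with $c_0>0$. Define
\begin{equation*}
t_j=jh^2,\qquad m_j=\nu_j+2Rh^n/c_0.
\end{equation*}
By \eqref{G3}, $z(x_1,t_1)\ge1/R-CRh\ge1/(2R)$. Since all masses are positive,
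\begin{equation*}
z(x_{j+1},t_{j+1})\ge-\|v\|_\infty+m_jG(x_{j+1},x_j,h^2)\ge R.
\end{equation*}
Also $t_J\le CR^{-3}$. The other conditions of $R^N$-coherence clearly hold for a suitable $N$. Finally, the left-hand side of \eqref{weak} is at most
\begin{equation*}
C\big(R\cdot R^{-3}+R^{3n+1}h^{n-1}\big)\|\varphi\|_{C^1}\le CR^{-2}\|\varphi\|_{C^1},
\end{equation*}
where we used $n\ge2$.
\eop

In one dimension the mass of a chain is not negligible. We let the chain deposit exactly the mass that raises the state to a given level.

\begin{lemma}\label{lsweep}
Let $n=1$. There is $N\ge1$ such that the following holds for all large $R$. Let $v\in C_0^1$ with $\|v\|_{C^1}\le R$, let $d\in[1/R,1]$, and let $\alpha\neq\beta$ be points of $[1/R,1-1/R]$ with $v(\alpha)\ge d$. Put
\begin{equation*}
\tilde v=\max(v,d)\ \text{ between $\alpha$ and $\beta$},\qquad\tilde v=v\ \text{ elsewhere}.
\end{equation*}
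Let $\sigma=R^{-6}$. Then there is an $R^N$-coherent program for $v$, with $t_j\le\sigma/2$, such that
\begin{equation*}
\|z(\sigma)\|_{C^1}\le R^N,\qquad\|z(\sigma)\|_\infty\le\|\tilde v\|_\infty+\frac1R,\qquad|z(x,\sigma)-\tilde v(x)|\le\frac1R\ \text{ if }|x-\beta|\ge\frac1R.
\end{equation*}
\end{lemma}

We call this program a \emph{positive sweep from $\alpha$ to $\beta$ at level $d$}. A negative sweep requires $v(\alpha)\le-d$ and produces $\min(v,-d)$.

\pf{Lemma \ref{lsweep}}
By reflection we may assume $\alpha<\beta$. Let $g=\tilde v-v$, extended by zero to $\R$. Since $g(\alpha)=0$, the function $g$ is $R$-Lipschitz on $(-\infty,\beta]$, and $0\le g\le R$. Let $c=R^{N'}$, where $N'$ is a large fixed number, and $h=c^{-2}$. For $1\le j\le(\beta-\alpha)/h$ define
\begin{equation*}
x_j=\alpha+jh,\qquad t_j=jh/c,\qquad m_j=hg(x_j),
\end{equation*}
and discard the impulses of zero mass. Then $t_j\le1/c$ and $\sum_jm_j\le R$.

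The function $\gamma(s)=(4\pi s)^{-1/2}e^{-s/4}$ is decreasing on $(0,\infty)$ and has integral $1$. The weights $w_i=h\Gamma(ih,ih/c)=c^{-1}\gamma(i/c)$, $i\ge1$, therefore satisfy
\begin{equation*}
\sum_{i\ge1}w_i\ge1-c^{-1/2},\qquad\sum_{i\ge1}ih\,w_i\le C/c.
\end{equation*}
Consequently,
\begin{equation*}
\sum_{k<j}m_k\Gamma(x_j-x_k,t_j-t_k)=\sum_{i\ge1}w_i\,g(x_j-ih)\ge g(x_j)-CRc^{-1/2}.
\end{equation*}
By \eqref{G2}, replacing $\Gamma$ by $G$ costs at most $CR^4/c$. Together with \eqref{G3}, this gives
\begin{equation*}
z(x_j,t_j)\ge v(x_j)+g(x_j)-CR^4c^{-1/2}\ge d/2.
\end{equation*}
So the program is $R^N$-coherent for a suitable $N$.

By \eqref{G1} and \eqref{G3}, $\|z(\sigma)\|_{C^1}\le R^N$ if $N$ is large. Comparing the Riemann sum with the integral, we also get
\begin{equation*}
\|z(\sigma)-S(\sigma)\tilde v\|_\infty\le CR\sigma^{-C}(h+1/c)\le R^{-2}
\end{equation*}
if $N'$ is large. This proves the bound on $\|z(\sigma)\|_\infty$. Finally, $S(\sigma)\tilde v$ is the convolution of $\Gamma(\cdot,\sigma)$ with the odd $2$-periodic extension of $\tilde v$. This extension is bounded by $R$, and it is $R$-Lipschitz on $(x-1/R,x+1/R)$ whenever $x\in[0,1]$ and $|x-\beta|\ge1/R$. At such points, $|S(\sigma)\tilde v(x)-\tilde v(x)|\le CR^{-2}$.
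\eop

\pf{Proposition \ref{plin}}
Note that $\tau^{-C}\le\Lambda^{1/4}$ for any fixed $C$, once $\tau$ is small.

\emph{Case 1: $n\ge2$.} Fix a closed ball $B\subset\omega\setminus\{x_-\}$. Let $E_\pm\subset\omega$ be the union of $B$ and a polygonal line joining it to $x_\pm$. Since $\omega\setminus\{x_-\}$ is connected, we can arrange that $x_-\notin E_+$.

Let $\mu=\tau^{-2}$, and let $\Pi$ be the projection on the eigenfunctions with $\lambda_j\le\mu^2$. The spectral inequality of Lebeau and Robbiano (see \cite{LR} and \cite[Theorem 3]{LZu}) states that
\begin{equation*}
\|\phi\|_2\le Ce^{C\mu}\|\phi\|_{L^2(B)}\qquad\text{for all }\phi\text{ in the range of }\Pi.
\end{equation*}
So the map $\phi\mapsto\Pi(\chi_B\phi)$ is invertible on this range, and its inverse has norm at most $\Lambda^C$. We thus find $g=\chi_B\phi$ with $\Pi(v+g)=0$ and $\|g\|_2\le\Lambda^C$. For $\tau/2\le t\le\tau$,
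\begin{equation}\label{diss}
\|S(t)(v+g)\|_\infty\le C\tau^{-C}e^{-\mu^2\tau/4}\Lambda^C\le\Lambda^{-3},
\end{equation}
because $\mu^2\tau=\tau^{-1}\log\Lambda$.

The measures $\nu_\pm=g^\pm dx+\Lambda^{-3/2}\delta_{x_\pm}$ are carried by $E_\pm$ and have mass at most $\Lambda^{N_1}$, for a fixed $N_1\ge1$. Apply Lemma \ref{lchain} to $v$, $E_+$, $x_+$ and $\nu_+$, with $R=\Lambda^{N_1+6}$. By \eqref{weak}, the resulting program has total mass at most $2\Lambda^{N_1}$. By \eqref{G1} and \eqref{G3}, the state $v_1=z(1/R)$ satisfies $\|v_1\|_{C^1}\le R^{N_2}$ for a fixed $N_2\ge1$. Since $x_-\notin E_+$, the same estimates give
\begin{equation*}
v_1(x_-)\le-\Lambda^{-1}+C\Lambda R^{-1/2}+C\Lambda^{N_1}R^{-1}\le-\frac1{2\Lambda}.
\end{equation*}
We can therefore continue with the negative version of Lemma \ref{lchain}, applied to $v_1$, $E_-$, $x_-$ and $-\nu_-$, with parameter $R^{N_2}$.

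The combined program is $\Lambda^{N_0}$-coherent for a fixed $N_0$, and all its times are at most $2/R$. For $\tau/2\le t\le\tau$, replace $G(x,x_j,t-t_j)$ by $G(x,x_j,t)$ using \eqref{G1}, and then apply \eqref{weak} with $\varphi=G(x,\cdot,t)$. We obtain
\begin{equation*}
\|z(t)-S(t)(v+g)-\Lambda^{-3/2}\Psi(t)\|_\infty\le C\tau^{-C}\Lambda^{N_1}/R\le\Lambda^{-3}.
\end{equation*}
Together with \eqref{diss}, this proves \eqref{target}.

\emph{Case 2: $n=1$.} By reflection we may assume $x_-<x_+$. Let $\bar x=(x_-+x_+)/2$ and $\delta=\Lambda^{-3}$. We perform five consecutive sweeps, with parameters $R_1=\Lambda^4$ and $R_{i+1}=R_i^N$:
\begin{equation*}
\begin{array}{c|ccccc}
i&1&2&3&4&5\\ \hline
\text{sign}&-&+&+&-&+\\
\text{from}&x_-&x_+&1-2\delta&2\delta&1-2\delta\\
\text{to}&\delta&1-\delta&3\delta&1-3\delta&\bar x\\
\text{level}&2\delta&2\delta&\delta&\delta&\delta
\end{array}
\end{equation*}
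Consider first the ideal states, obtained by performing the operations $v\mapsto\tilde v$ exactly. The first sweep does not change the value at $x_+$. After the second, the ideal state is at most $-2\delta$ at the point $2\delta$ and at least $2\delta$ at the point $1-2\delta$. The later sweeps do not change these two values. On $[4\delta,1-4\delta]$, the ideal state is at least $\delta$ after the third sweep. Hence it equals $-\delta$ there after the fourth, and $\delta\sgn(x-\bar x)$, for $x\ne\bar x$, after the fifth.

The operations $v\mapsto\tilde v$ are pointwise and $1$-Lipschitz. So, by induction, the actual states differ from the ideal ones by at most $5\Lambda^{-4}\le\delta/2$, except within distance $\Lambda^{-4}$ of the five arrival points. In particular, the hypothesis of Lemma \ref{lsweep} at the starting point holds for each sweep. The state $v_5$ after the last sweep satisfies $\|v_5\|_\infty\le2$, and therefore
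\begin{equation*}
\|v_5\|_1\le C\delta,\qquad\pm v_5(x_\pm)\ge\delta/2,\qquad\|v_5\|_{C^1}\le R_6.
\end{equation*}
Let $s=R_6^{-6}$. After a further time $s$ we add the mass $\Lambda^{-3/2}$ at $x_+$. After another time $s$ we add the mass $-\Lambda^{-3/2}$ at $x_-$. By \eqref{G1} and \eqref{G3}, the state at these two impulses has the right sign and modulus at least $\delta/4$.

The whole program is $\Lambda^{N_0}$-coherent for a fixed $N_0$, and it lasts less than $\delta$. By \eqref{G1}, the left-hand side of \eqref{target} is at most $C\tau^{-C}\delta\le\Lambda^{-2}$.
\eop

\section{Null controllability of small states by nonnegative multiplicative controls}\label{s4}

We now replace each impulse by a smooth concentrated source and divide by the state. The next lemma bounds the quotient. Fix $\Phi\in C_c^\infty(B(0,1)\times(0,1))$ with $\Phi\ge0$ and $\iint\Phi=1$. Let $W=\Gamma*\Phi\ge0$, the convolution being taken in space and time.

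\begin{lemma}\label{lprof}
For every integer $k\ge1$ there is $C_k$ such that
\begin{equation*}
\Phi\le C_k(s^{-2}W+s^k)\quad\text{on }\R^{n+1},\qquad\text{for all }0<s\le1.
\end{equation*}
\end{lemma}

\pf{Lemma \ref{lprof}}
Fix $(x,t)$. Let $\tilde\Phi(\xi,\sigma)=\Phi(x+s\xi,t+s^2\sigma)$ and $Q=B(0,1)\times(-2,-1)$. Let $H$ be the Taylor polynomial of $\tilde\Phi$ of degree $k-1$ at the origin. Then $|\tilde\Phi-H|\le C_ks^k$ on $Q$. All norms on polynomials of degree less than $k$ are equivalent, so
\begin{equation*}
\Phi(x,t)=H(0)\le C_k\iint_Q|H|\le C_k\iint_Q\tilde\Phi+C_ks^k.
\end{equation*}
On the other hand, $\Gamma(-s\xi,-s^2\sigma)\ge cs^{-n}$ on $Q$. Since $\Phi\ge0$, we get $W(x,t)\ge cs^2\iint_Q\tilde\Phi$.
\eop

\begin{lemma}\label{lstep}
There is $\tau_*>0$ with the following property. Let $0<\tau\le\tau_*$ and
\begin{equation*}
\Lambda=\exp(\tau^{-2}),\qquad\rho=\exp(-\tau^{-9/4}),\qquad0<\eps\le\rho^{2n+8},\qquad v\in\mathcal K(\Lambda).
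\end{equation*}
Then there is a bounded control $u\ge0$ on $Q_\tau$ such that $u$ and the solution of \eqref{sys} with $y_0=\eps v$ satisfy:
\begin{enumerate}
\item[(a)] $u$ vanishes outside finitely many cylinders $B(x_j,\rho)\times I_j$, where $B(x_j,\rho)\subset\omega$ and the intervals $I_j$ are disjoint;
\item[(b)] $|y|\le\eps\rho^{-n-3}$, $uy\in C_c^\infty(Q_\tau)$, and $\|uy\|_{C^m}\le C_m\eps\rho^{-n-3-2m}$ for all $m$;
\item[(c)] $\iint_{Q_\tau}u^p\le C_p\tau^2$ for every $1\le p<p_*$;
\item[(d)] $y(\tau)=\eps\Lambda^{-1}v'$ with $v'\in\mathcal K(\Lambda)$.
\end{enumerate}
The constants $C_m$ and $C_p$ do not depend on $\tau$, $\eps$ or $v$.
\end{lemma}

\pf{Lemma \ref{lstep}}
Take the program of Proposition \ref{plin}, with trajectory $z$, and put $L=\Lambda^{N_0}$. For any fixed $C$ we have $L^C\le\rho^{-1/4}$ once $\tau$ is small.

\emph{Step 1. Smoothing the impulses.} Put
\begin{equation*}
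\Phi_j(x,t)=\Phi\Big(\frac{x-x_j}\rho,\frac{t-t_j}{\rho^2}\Big),\qquad W_j(x,t)=W\Big(\frac{x-x_j}\rho,\frac{t-t_j}{\rho^2}\Big),\qquad f=\rho^{-n-2}\sum_jm_j\Phi_j.
\end{equation*}
The cylinders $Q^j=B(x_j,\rho)\times(t_j,t_j+\rho^2)$ are as in (a). Let $\hat z$ solve $\hat z_t-\Delta\hat z=f$ with $\hat z(0)=v$. By \eqref{G3},
\begin{equation}\label{zc1}
\|\hat z(t)\|_{C^1}\le C\Lambda+CL^2\rho^{-n-1}\le\rho^{-n-3}.
\end{equation}
We claim that
\begin{equation}\label{zhat}
\begin{aligned}
|\hat z-z(x_j,t_j)-m_j\rho^{-n}W_j|&\le L^C\rho&&\text{on }Q^j,\\
|\hat z-z|&\le L^C\rho&&\text{on }\Omega\times[\tau/2,\tau].
\end{aligned}
\end{equation}
Indeed, on $Q^j$ the initial datum and the sources with $i<j$ act through $G$ with a time lag of at least $1/(2L)$. For such lags, $G$ is $L^C$-Lipschitz by \eqref{G1}. Their total contribution is thus $z(x_j,t_j)+O(L^C\rho)$. By \eqref{G2}, the $j$-th source contributes $m_j\rho^{-n}W_j+O(L^C\rho^2)$. The later sources contribute nothing. The second line of \eqref{zhat} follows from \eqref{G1} in the same way.

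\emph{Step 2. The quasilinear equation.} Let $y$ solve
\begin{equation*}
y_t-\dv(a(y)\nabla y)=\eps f,\qquad y(0)=\eps v.
\end{equation*}
By Lemma \ref{lstd}(a), $|y|\le\eps(1+CL\rho^{-n-2})\le\eps\rho^{-n-3}\le1$. The difference $w=y/\eps-\hat z$ satisfies
\begin{equation*}
w_t-\dv(a(y)\nabla w)=\dv\big((a(y)-1)\nabla\hat z\big),\qquad w(0)=0.
\end{equation*}
By Lemma \ref{lstd}(b) and \eqref{zc1}, $|w|\le C\eps\rho^{-2n-6}\le\rho$. Hence \eqref{zhat} also holds with $y/\eps$ in place of $\hat z$. Coherence now gives
\begin{equation}\label{low}
\sgn(m_j)\,\frac y\eps\ge\frac1{2L}+|m_j|\rho^{-n}W_j\qquad\text{on }Q^j.
\end{equation}

\emph{Step 3. The control.} Define $u=\eps f/y$ on $\bigcup_jQ^j$ and $u=0$ elsewhere. By \eqref{low}, $u$ is bounded and nonnegative. Since $uy=\eps f$, the function $y$ is the solution of \eqref{sys} for this control, and (a) and (b) hold. By \eqref{low} and Lemma \ref{lprof} with $s=\rho^{n/k}$, on $Q^j$ we have
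\begin{equation*}
u\le C_k\frac{|m_j|\rho^{-n-2}(s^{-2}W_j+s^k)}{(2L)^{-1}+|m_j|\rho^{-n}W_j}\le C_k\big(\rho^{-2-2n/k}+2L^2\rho^{-2}\big).
\end{equation*}
There are at most $L$ cylinders, each of volume $C\rho^{n+2}$. Therefore
\begin{equation*}
\iint_{Q_\tau}u^p\le C_{k,p}\,L^{2p+1}\rho^{\,n+2-2p-2np/k}.
\end{equation*}
If $p<p_*$, we can fix $k$ so that the exponent of $\rho$ is positive. The right-hand side is then at most $C\exp(C\tau^{-2}-c\tau^{-9/4})$, with $c,C>0$ depending on $p$. This proves (c).

\emph{Step 4. The final state.} By \eqref{target} and Step 2, $|y/\eps-\Lambda^{-3/2}\Psi|\le2\Lambda^{-2}$ for $\tau/2\le t\le\tau$. At these times $|\Psi|\le C\tau^{-n/2}$. Moreover, $\pm\Psi(x_\pm,\tau)\ge1$ for small $\tau$, by \eqref{G1} and \eqref{G2}. Hence
\begin{equation*}
|y|\le\eps\Lambda^{-1}\ \text{ on }\Omega\times[\tau/2,\tau],\qquad\pm y(x_\pm,\tau)\ge\eps\Lambda^{-2}.
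\end{equation*}
Since $u=0$ for $t\ge\tau/2$, Lemma \ref{lstd}(c) shows that $v'=\Lambda y(\tau)/\eps$ satisfies $\|v'\|_{C^1}\le C/\tau\le\Lambda$. This proves (d).
\eop

During one step the state may grow by the factor $\rho^{-n-3}$, which is much larger than the final gain $\Lambda$. We choose the steps so that the gain accumulated in the earlier steps outweighs this growth.

\begin{proposition}\label{psmall}
Let $T,l,\eta>0$, $1\le p<p_*$ and $\Lambda_*\ge1$. There is $\eps_0>0$ such that every state $\eps v$, with $v\in\mathcal K(\Lambda_*)$ and $0<\eps\le\eps_0$, is brought to rest by an admissible control $u\ge0$ satisfying
\begin{equation*}
u\in\bigcap_{1\le s<p_*}L^s(Q_T),\qquad\|u\|_{L^p(Q_T)}\le\eta,\qquad uy\in C^\infty(\overline{Q_T}).
\end{equation*}
The control vanishes near $t=0$, outside $\omega$, and outside a mobile support of size $l$.
\end{proposition}

\pf{Proposition \ref{psmall}}
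For an integer $k_0\ge1$ and $k\ge k_0$, put
\begin{equation*}
T_k=T\Big(1-\frac{k_0}k\Big),\qquad\tau_k=T_{k+1}-T_k=\frac{Tk_0}{k(k+1)},
\end{equation*}
and let $\Lambda_k=\exp(\tau_k^{-2})$, $\rho_k=\exp(-\tau_k^{-9/4})$. The numbers $\tau_k$ decrease, their sum is $T$, and $\tau_{k_0}=T/(k_0+1)$. Fix $k_0$ so large that
\begin{equation*}
\tau_{k_0}\le\tau_*,\qquad\Lambda_{k_0}\ge\Lambda_*,\qquad\rho_{k_0}<l/2,\qquad C_pT\tau_{k_0}\le\eta^p.
\end{equation*}
Let $\theta_k=\prod_{k_0\le j<k}\Lambda_j^{-1}$. As $k\to\infty$, $\log(1/\theta_k)$ is of order $k^5$, whereas $\log(1/\rho_k)$ is of order $k^{9/2}$. Thus
\begin{equation}\label{fast}
\theta_k\rho_k^{-m}\to0\qquad\text{for every }m.
\end{equation}
In particular, $\eps_0:=\inf_{k\ge k_0}\rho_k^{2n+8}/\theta_k$ is positive.

Let $0<\eps\le\eps_0$. Suppose that $y(T_k)\in\eps\theta_k\mathcal K(\Lambda_k)$, which is true for $k=k_0$. Since $\eps\theta_k\le\rho_k^{2n+8}$, Lemma \ref{lstep} provides a control on $(T_k,T_{k+1})$ for which
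\begin{equation*}
y(T_{k+1})\in\eps\theta_{k+1}\mathcal K(\Lambda_k)\subset\eps\theta_{k+1}\mathcal K(\Lambda_{k+1}).
\end{equation*}
By induction we obtain an admissible control $u\ge0$ on $Q_T$.

By Lemma \ref{lstep}(b) and \eqref{fast}, the state $y$ and all derivatives of $uy$ tend to zero uniformly as $t\to T$. By Lemma \ref{lstep}(c),
\begin{equation*}
\iint_{Q_T}u^s\le C_s\sum_k\tau_k^2\le C_sT\tau_{k_0}\qquad\text{for all }1\le s<p_*.
\end{equation*}
The mobile support is obtained by moving $r(t)$ to the center of each successive cylinder in Lemma \ref{lstep}(a).
\eop

\pf{Theorem \ref{tstat}}
In case (ii), choose $x_\pm\in\omega$ with $\pm v(x_\pm)>0$. Then $v/\|v\|_\infty\in\mathcal K(\Lambda_*)$ for some $\Lambda_*$, and Proposition \ref{psmall} applies.

In case (i), we first use $u=0$ for a short time $t_0$. Then $v=y(t_0)$ belongs to $C^1_0$, and it still changes sign in $\omega$, by continuity in $L^2$. Case (ii) gives a control on $(t_0,T)$ that brings $\eps v$ to rest for some $\eps>0$. The equation is linear in $y$, so the same control brings $v$ to rest.

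In both cases $uy$ is smooth on $\overline{Q_T}$. The regularity of $y$ follows from Lemma \ref{lstd}(a), with $uy$ regarded as a given source.
\eop

\section{Global controllability of system \eqref{sys}}\label{s5}

It remains to make a large state small while keeping its normalized shape in a fixed set $\mathcal K(\Lambda_*)$. For this we imitate a uniform damping by fast switching of the support. This is the classical relaxation device; see \cite{AKR} for its use with moving additive actuators.

\begin{lemma}\label{lswitch}
Let $y_0\in C_0^1$, $0<t_1\le1/2$ and $K,l,\delta>0$. Let $y^K$ be the solution on $Q_{2t_1}$ for the control equal to $-K$ on $Q_{t_1}$ and to $0$ afterwards. There are a mobile support of size $l$ with finitely many jumps, and a control $u$ carried by it, such that $-C(\Omega,l)K\le u\le0$, $u=0$ for $t>t_1$, and the corresponding solution satisfies $|y-y^K|\le\delta$ on $\overline{Q_{2t_1}}$.
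\end{lemma}

\pf{Lemma \ref{lswitch}}
Divide $\Omega$ into Borel sets $D_1,\dots,D_J$ with $D_i\subset B(r_i,l/2)$, $r_i\in\overline\Omega$. Divide $(0,t_1)$ into $mJ$ equal intervals. On the intervals whose index is congruent to $i$ modulo $J$, take $r(t)=r_i$ and $u_m=-JK\chi_{D_i}$. Put $u_m=0$ for $t>t_1$. As $m\to\infty$, $u_m\to-K\chi_{\{t<t_1\}}$ weakly-$*$ in $L^\infty$.

The solutions $y_m$ are bounded by $\|y_0\|_\infty$. They are bounded in $L^2(0,2t_1;H_0^1)$ by the energy estimate, and equicontinuous by Lemma \ref{lstd}(b). So a subsequence converges uniformly, and weakly in $L^2(0,2t_1;H^1_0)$. We can then pass to the limit in $a(y_m)\nabla y_m$ and in $u_my_m$. By uniqueness the limit is $y^K$, and it suffices to take $m$ large along this subsequence.
\eop

\pf{Theorem \ref{tmain}}

\emph{Step 1. Choice of $\omega$ and $x_\pm$.} We first use $u=0$ for a short time, and then shift the time origin. By Lemma \ref{lstd}(a) and (d), we may thus assume that $y_0\in C_0^1$, that $y_0$ changes sign, and that it vanishes on no nonempty open set. The closures of $\{y_0>0\}$ and $\{y_0<0\}$ then cover $\Omega$. Since $\Omega$ is connected, they have a common point $x_*\in\Omega$.

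If $n\ge2$, let $\omega$ be a ball centered at $x_*$, of radius at most $l/2$, with closure in $\Omega$. If $n=1$, let $\omega=\Omega$. In both cases there are $x_\pm\in\omega$ and $c>0$ with $\pm y_0(x_\pm)\ge3c$. Put $M_0=\|y_0\|_\infty$.

\emph{Step 2. Reduction to a small state.} Let $y^K$ be as in Lemma \ref{lswitch}. The function $v^K=e^{K\min(t,t_1)}y^K$ solves
\begin{equation*}
v^K_t-\dv(a(y^K)\nabla v^K)=0,\qquad v^K(0)=y_0.
\end{equation*}
Hence $|v^K|\le M_0$. Since $|y^K|\le M_0$, Lemma \ref{lstd}(b) gives a H\"older bound for $v^K$ which is independent of $K$ and $t_1$. We can therefore fix $t_1<\min(1,T)/2$ such that
\begin{equation*}
\pm v^K(x_\pm,2t_1)\ge2c\qquad\text{for all }K>0.
\end{equation*}
Put $\eps=2M_0e^{-Kt_1}$, with $K$ so large that $\eps\le1$. Apply Lemma \ref{lswitch} with $\delta=ce^{-Kt_1}$. The resulting solution satisfies
\begin{equation*}
|y|\le\eps\ \text{ on }\Omega\times[t_1,2t_1],\qquad\pm y(x_\pm,2t_1)\ge\frac{c\,\eps}{2M_0}.
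\end{equation*}
By Lemma \ref{lstd}(c), $\|y(2t_1)\|_{C^1}\le C\eps/t_1$. Thus $y(2t_1)\in\eps\mathcal K(\Lambda_*)$, where $\Lambda_*=\max(C/t_1,2M_0/c)$ does not depend on $K$.

\emph{Step 3. Conclusion.} Let $\eps_0$ be given by Proposition \ref{psmall} for this $\Lambda_*$, the time $T-2t_1$, the size $l$, and $p=\eta=1$. Fix $K$ so large that $\eps\le\eps_0$. We use the bounded control of Step 2 on $(0,2t_1)$, and the control of Proposition \ref{psmall} on $(2t_1,T)$. The combined control is admissible, belongs to $L^p(Q_T)$ for every $p<p_*$, and brings $y_0$ to rest.

Property (a) holds for any $T_1\in(2t_1,T)$, by Lemma \ref{lstd}(a), because $uy$ is smooth on $\overline\Omega\times[2t_1,T]$. If $n\ge2$, the second control vanishes outside $\omega$. We may then take $r(t)=x_*$ for $t>2t_1$, which gives (b).
\eop

\end{document}
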